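# Designed Sequences in Large Hebbian Networks: Exact Capacity and Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can learn a sequence through a temporally asymmetric Hebbian rule. For random patterns, the pairwise model (SeqNet) recalls only short sequences, and nonlinear interactions (DenseNet) were introduced to lengthen them. We determine what these networks can do when the patterns may be chosen. With synchronous updates, no self-couplings and a sufficiently large number $N$ of neurons, the longest cycle of distinct patterns that SeqNet recalls has exactly $2^N-2$ elements. The same holds for every Polynomial DenseNet of odd degree. A single sequence of this length is recalled under every nonconstant nondecreasing interaction function. For fixed even degrees and for the Exponential DenseNet, we find the large-$N$ capacity to within one pattern. Finally, we show that every cycle of a bounded-degree Boolean network can be encoded in a sequence that SeqNet recalls. The encoding costs a constant factor in size and time, and each bit is read as a product of four neurons.

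## 1 Introduction

Speech, movement and planning all require a nervous system to pass through states in a learned order. A classical model of this ability is a Hopfield-type network whose Hebbian synapses link each pattern to its successor [1–3]. When the patterns are random, crosstalk limits such a network to sequences of length at most proportional to its size [4].

Chaudhry, Zavatone-Veth, Krotov and Pehlevan [5] call this model SeqNet. Building on Dense Associative Memories [6, 7], they introduced the DenseNet, whose capacity for random patterns grows polynomially or exponentially. They also remark that SeqNet itself can reach length $2^N$ if the patterns are engineered, citing Muscinelli, Gerstner and Brea [8].

The construction in [8], however, chooses the weights freely. SeqNet has no such freedom: its diagonal is zero, and its other weights are fixed by the sequence. The sequence must therefore be an orbit of its own lagged correlation matrix, which superposes exponentially many transitions. Whether a sequence can satisfy this condition while covering nearly all states does not follow from [8].

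In this paper, we show that SeqNet never reaches $2^N$ for $N\ge3$, and that its exact limit is $2^N-2$ for all large $N$. We extend the analysis to the polynomial and exponential DenseNets, which shows how far a better choice of patterns can improve the capacities in [5]. We then turn from the length of a sequence to its content, and show that the pairwise Hebbian rule can carry any cycle of any bounded-degree network with constant overhead.

## 2 DenseNets with Designed Patterns

Let $\xi^1,\dots,\xi^P\in\{\pm1\}^N$, with $\xi^{P+1}=\xi^1$. The DenseNet of [5] with interaction function $f$ updates all neurons at once by

$$
T_{DN}(x)_i=\operatorname{sgn}h_i(x),\qquad h_i(x)=\sum_{\mu=1}^P\xi_i^{\mu+1}f\Big(\frac1{N-1}\sum_{j\ne i}\xi_j^\mu x_j\Big).\tag{1}
$$

SeqNet has $f(m)=m$, the Polynomial DenseNet has $f(m)=m^d$, and the Exponential DenseNet has $f(m)=e^{(N-1)(m-1)}$. We let $\operatorname{sgn}0$ be any fixed value in $\{-1,0,1\}$.

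### 2.1 Sequence capacity

The network *recalls* the sequence if $T_{DN}(\xi^\mu)=\xi^{\mu+1}$ for every $\mu$. The *designed capacity* $P^*(N,f)$ is the greatest length of a recalled sequence of distinct patterns. Distinctness prevents a short cycle from being counted many times.

**Theorem 1.**

(a) *If $f$ is odd and $N\ge3$, then $P^*(N,f)\le2^N-2$.*

(b) *There is an absolute constant $N_0$ such that, for each $N\ge N_0$, the $2^N-2$ states other than $\pm(1,\dots,1)$ can be arranged in one sequence that is recalled for every nondecreasing $f$ with $f(1)>f(-1)$.*

*Hence $P^*=2^N-2$ for SeqNet and for every Polynomial DenseNet of odd degree, whenever $N\ge N_0$.*

Part (a) is a parity obstruction (Appendix A). Part (b) uses *majority networks*: maps $T$ of the cube in which each $T_i(x)$ is either a relay $\pm x_j$ or a vote $\operatorname{sgn}(\pm x_a\pm x_b\pm x_c)$, with distinct inputs other than $i$. In Appendix B, we show that rule (1) reproduces such a network from a cycle that omits only two opposite states. In Appendix C, we build a majority network with such a cycle. It is a linear feedback register in nonlinear coordinates, and only $O(N/\log N)$ of its neurons are votes.

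The $N_0$ given by our proof is very large, but the construction also has small instances. For $N=7$ it is

$$
\begin{aligned}
T_0&=-\operatorname{sgn}(x_1-x_3+x_6),& T_1&=-\operatorname{sgn}(x_0+x_2-x_5),\\
T_2&=-\operatorname{sgn}(x_1+x_3-x_6),& T_3&=-\operatorname{sgn}(x_0+x_2+x_5),\\
T_4&=-\operatorname{sgn}(x_1+x_3+x_6),& T_5&=-x_4,\\
T_6&=-\operatorname{sgn}(-x_0+x_2+x_5).
\end{aligned}\tag{2}
$$

Its long cycle is a sequence of 126 patterns that a seven-neuron SeqNet recalls.

### 2.2 Even-degree and Exponential DenseNets

The remaining interaction functions of [5] are not odd, and their capacities differ (Appendices A and D).

**Theorem 2.** *Fix an even $d\ge2$. For all sufficiently large $N$,*

$$
2^{N-1}-1\le P^*(N,m^d)\le2^{N-1},\qquad 2^N-1\le P^*\big(N,e^{(N-1)(m-1)}\big)\le2^N.
$$

In a large network with designed patterns, the exponential nonlinearity thus gains only one or two patterns over SeqNet. An even power loses about half of them.

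### 2.3 Learning from a fragment

SeqNet need not see the whole sequence. A polynomially long stretch usually suffices for it to generate the rest (Appendix D).

**Proposition 3.** *Take the sequence of Theorem 1(b), an integer $1\le K<2^{N-1}$, and a uniformly random position $\nu$. Set $\hat J_{ij}=K^{-1}\sum_{\mu=\nu}^{\nu+K-1}\xi_i^{\mu+1}\xi_j^\mu$ for $i\ne j$, and $\hat J_{ii}=0$. With probability at least $1-65N^3/K$, we have $\operatorname{sgn}(\hat J\xi^\mu)=\xi^{\mu+1}$ for all $2^N-2$ values of $\mu$.*

### 2.4 Recall under noise

A sequence that fills the cube leaves no room for error correction. Repeating neurons trades length for robustness (Appendix D).

**Proposition 4.** *Let $0<\delta\le1$, $n\ge N_0$ and $2^n\delta>16n$. Take the sequence of Theorem 1(b) on $n$ neurons and repeat each coordinate $r$ times, so that $N=nr$. If each neuron of a pattern is flipped independently with probability $(1-\delta)/2$, then SeqNet returns the next pattern exactly with probability at least $1-2ne^{-\delta^2r/32}$.*

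Fix $\delta$. Taking $r$ to be a large multiple of $\log n$ gives length $2^{\Omega(N/\log N)}$, with recovery from a noisy cue with high probability. Taking $r$ to be a large multiple of $n$ gives length $2^{\Omega(\sqrt N)}$. A union bound then shows that, with high probability, the whole sequence is recalled even when noise is applied before every update.

## 3 Recalling Prescribed Sequences

Theorem 1 chooses both the patterns and their order. Can a designed sequence also carry content that we did not choose? We say that $G:\{0,1\}^M\to\{0,1\}^M$ has *degree at most $\kappa$* if each output depends on at most $\kappa$ inputs and each input affects at most $\kappa$ outputs. We do not require $G$ to be invertible or to consist of threshold units.

**Theorem 5.** *For every $\kappa$ there is a constant $C$ with the following property. Let $G$ have degree at most $\kappa$, and let $y^{t+1}=G(y^t)$, $t\ge0$, be a periodic orbit. There are $N\le CM$, $\tau\le C$, disjoint sets $B_1,\dots,B_M$ of four neurons each, and a cyclic sequence of distinct patterns recalled by the $N$-neuron SeqNet, such that*

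$$
\prod_{i\in B_j}\xi_i^{\,1+\tau t}=(-1)^{y^t_j}\qquad\text{for all } j \text{ and all } t\ge0.
$$

The orbit may be exponentially long, biased and strongly correlated. The proof (Appendix E) hides each bit behind three pseudorandom masks, generated by the register used for Theorem 1. The Hebbian rule measures only pairwise correlations, so it learns the wiring of the computation and is almost unaffected by the statistics of the data.

Any Boolean circuit from $M$ bits to $M$ bits becomes a bounded-degree network of polynomial size when it is layered and closed into a ring. Conversely, the update of a SeqNet storing distinct patterns has a circuit of polynomial size, since its rescaled weights are integers of magnitude at most $2^N$. Up to encoding and polynomial overhead in size and time, SeqNet therefore recalls exactly the cycles that small circuits generate.

## 4 Discussion and Future Directions

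We found the exact designed capacity of large SeqNets and odd-degree DenseNets, and the capacity of the even-degree and exponential models to within one pattern. The short sequences found for random patterns [4, 5, 9] reflect the pattern distribution: with suitable patterns, the pairwise Hebbian rule supports almost maximal length and arbitrary efficiently generated content.

The closest earlier work is that of Muscinelli et al. [8], whose orbits of length $2^N$ use designed weights. Kumar et al. [10] construct many noise-tolerant cycles of length $\exp(\Omega(\sqrt N/\log N))$ from prescribed connectivity. Proposition 4 gives a longer cycle with Hebbian weights, though only one. Aracena et al. [11] obtain cycles of length $2^N-1$ at in-degree two using parity gates, and we use the same classical shift register in Theorem 2. Zapata-Cortés and Aracena [12] showed that a full cycle commuting with negation forces maximal in-degree, which is the obstruction behind Theorem 1(a). For static memories, Hillar and Tran [13] learn very large structured families from few examples.

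Several of our tools are borrowed. Appendix B is close in spirit to the self-predicting functions of Weinberger and Shayevitz [14]. Computing parity with two layers of threshold gates is classical [15]. Appendix C adapts Lupanov's sharing of short blocks [16], circuit retiming [17], and the character-sum method for primitive polynomials [18]. The masks in Appendix E come from circuits that resist side-channel attacks [19, 20].

Three questions remain. We do not know whether Theorem 1(b) holds for every $N\ge7$. We have not closed the gaps of one pattern in Theorem 2. We also do not know whether a pairwise Hebbian sequence of length $2^{\Omega(N)}$ can have basins of linear radius.

## References

[1] S. Amari. Learning patterns and pattern sequences by self-organizing nets of threshold elements. *IEEE Trans. Comput.*, 1972.

[2] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.

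[3] H. Sompolinsky and I. Kanter. Temporal association in asymmetric neural networks. *Phys. Rev. Lett.*, 1986.

[4] A. Düring, A. C. C. Coolen and D. Sherrington. Phase diagram and storage capacity of sequence processing neural networks. *J. Phys. A*, 1998.

[5] H. T. Chaudhry, J. A. Zavatone-Veth, D. Krotov and C. Pehlevan. Long sequence Hopfield memory. *NeurIPS*, 2023.

[6] D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

[7] M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.*, 2017.

[8] S. P. Muscinelli, W. Gerstner and J. Brea. Exponentially long orbits in Hopfield neural networks. *Neural Comput.*, 2017.

[9] M. Mishima, A. Sakata and K. Mimura. Sequential retrieval in dense associative memory: asymptotic dynamics and storage capacity. arXiv:2609.13987, 2026.

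[10] A. Kumar, A. Khina, F. Mallmann-Trenn and E. Natale. Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611, 2026.

[11] J. Aracena, F. Bridoux, M. Gadouleau, P. Guillon, K. Perrot, A. Richard and G. Theyssier. On the dynamics of bounded-degree automata networks. arXiv:2511.11174, 2025.

[12] A. Zapata-Cortés and J. Aracena. Hamiltonian dynamics of Boolean networks. arXiv:2501.03175, 2025.

[13] C. Hillar and N. M. Tran. Robust exponential memory in Hopfield networks. *J. Math. Neurosci.*, 2018.

[14] N. Weinberger and O. Shayevitz. Self-predicting Boolean functions. *SIAM J. Discrete Math.*, 2019.

[15] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[16] O. B. Lupanov. On rectifier and switching-and-rectifier circuits. *Dokl. Akad. Nauk SSSR*, 1956.

[17] C. E. Leiserson and J. B. Saxe. Retiming synchronous circuitry. *Algorithmica*, 1991.

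[18] S. D. Cohen. Primitive polynomials over small fields. In *Finite Fields and Applications*, Springer, 2004.

[19] Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[20] S. Nikova, C. Rechberger and V. Rijmen. Threshold implementations against side-channel attacks and glitches. *ICICS*, 2006.

[21] D. R. Hayes. The distribution of irreducibles in GF[q,x]. *Trans. Amer. Math. Soc.*, 1965.

[22] G. Rhin. Répartition modulo 1 dans un corps de séries formelles sur un corps fini. *Dissertationes Math.*, 1972.

## Appendix A. Upper bounds

**Odd $f$.** Suppose that $N\ge3$ and that a sequence of $P\ge2^N-1$ distinct patterns is recalled. Each field $h_i$ is odd and does not depend on $x_i$.

We first rule out ties. Choose $s\in\{\pm1\}$ with $s\ne\operatorname{sgn}0$. At least $2^{N-1}-1$ patterns have $i$-th entry $s$, and their predecessors satisfy $sh_i>0$. The set $\{sh_i>0\}$ is invariant under flipping $x_i$, so its size is even and hence at least $2^{N-1}$. This set and its negative are disjoint, so they cover the cube. Thus no field vanishes, and $T_{DN}$ is odd.

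The negative of the cycle is then also a cycle. The two cycles intersect, so they coincide. It follows that $P$ is even, so $P=2^N$, and that $\xi^{\mu+P/2}=-\xi^\mu$. Any neuron $i$ changes sign the same odd number of times in each half of the cycle. Its total number of changes is therefore $2$ modulo $4$.

On the other hand, $T_{DN}(x)_i$ ignores $x_i$, so it differs from $x_i$ at exactly $2^{N-1}$ states. This number is divisible by $4$, a contradiction. This proves Theorem 1(a).

**Even $f$.** Here $x$ and $-x$ have the same successor, so a cycle contains at most one of them. Hence $P^*\le2^{N-1}$. ∎

## Appendix B. Hebbian recall of majority networks

For a majority network $T$, put $w_{ij}=2^{-N}\sum_xT_i(x)x_j$. This equals $\pm1$ on the input of a relay, $\pm\frac12$ on the inputs of a vote, and $0$ elsewhere. In particular,

$$
w_{ii}=0,\qquad T_i(x)\sum_jw_{ij}x_j\ge\tfrac12\quad\text{for all }x.\tag{B.1}
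$$

Write $\mathbf 1=(1,\dots,1)$.

**Lemma B.1.** *Let $N\ge5$, and let a majority network $T$ have a cycle consisting of all states except $\pm\mathbf1$. If this cycle is stored in (1) with $f$ nondecreasing, then $T_i(x)h_i(x)\ge f(1)-f(-1)$ for all $i$ and $x$.*

*Proof.* Fix $i$ and $x$, and put $n=N-1$. Let $D(x')$ be the Hamming distance between $x$ and $x'$ outside coordinate $i$. Then

$$
f(1-2D/n)=f(-1)+\sum_{r=0}^{n-1}c_r\,\mathbb 1\{D\le r\},\qquad c_r\ge0,\qquad\sum_rc_r=f(1)-f(-1).
$$

The constant term contributes nothing to $h_i$, because $T_i$ is odd and the stored set is closed under negation. It suffices to show that, for $0\le r\le n-1$,

$$
\sum_{x'\ne\pm\mathbf 1}T_i(x)T_i(x')\,\mathbb 1\{D(x')\le r\}\ge1.\tag{B.2}
$$

Let $2b_r$ be the same sum over the whole cube, where the factor $2$ accounts for coordinate $i$. Summing coordinate by coordinate gives

$$
\sum_{r\ge0}b_rt^r=\frac{\sum_{x'}T_i(x)T_i(x')t^{D(x')}}{2(1-t)}=
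\begin{cases}
(1+t)^{n-1}&\text{for a relay},\\
(1+4t+t^2)(1+t)^{n-3}&\text{for a vote unanimous at }x,\\
(1+t^2)(1+t)^{n-3}&\text{for a vote split at }x.
\end{cases}
$$

Indeed, the three inputs of a vote contribute $1+3t-3t^2-t^3$ in the unanimous case and $1-t+t^2-t^3$ in the split case. Since $n\ge4$, we get $b_r\ge1$ for $0\le r\le n-1$. The two omitted states have opposite values of $T_i$, so removing them changes the sum by at most $1$. This proves (B.2). ∎

## Appendix C. A majority network with a cycle of length $2^N-2$

We identify bits $y\in\mathbb F_2$ with spins $(-1)^y$. A polynomial of degree $n$ over $\mathbb F_2$ is *primitive* if it is the minimal polynomial of a generator of $\mathbb F_{2^n}^\times$.

### C.1 Rings of parity gates

Number the cells $0,\dots,N-1$. A *gate* $(a,b,c)$, with $a<b<c\le N-2$, performs $y_c\leftarrow y_a+y_b+y_c$. Its *sources* are $a,b$ and its *target* is $c$. A family of gates is *spaced* if all the cells it lists differ pairwise by at least $2$.

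Given a spaced family, let $E$ apply all its gates. Let $S$ move the content of each cell $j$ to cell $j+1 \bmod N$, and set $A=SE$. The all-ones bit vector $\mathbf e$ satisfies $A\mathbf e=\mathbf e$.

The directed graph of $A$ consists of the ring and the forward shortcuts $a\to c+1$ and $b\to c+1$. Every directed cycle uses the arc $N-1\to0$, so no two cycles are disjoint. Expanding the determinant therefore gives the characteristic polynomial

$$
\chi(z)=z^N+g_{N-1}(z),
$$

where $g_j\in\mathbb F_2[z]$ is the sum of $z^{\#\text{cells skipped}}$ over forward paths from $0$ to $j$. Thus $g_0=1$, and $g_{j+1}=g_j$ unless $j$ is a target. For a gate $(a,b,c)$,

$$
g_{c+1}=g_c+z^{c-a}g_a+z^{c-b}g_b.\tag{C.1}
$$

**Lemma C.1.** *For every sufficiently large $N$ there is a spaced family of $O(N/\log N)$ gates, with all sources below $N/5$, such that $\chi=(z+1)p$ with $p$ primitive.*

We prove this in the next two subsections.

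### C.2 Primitive polynomials with prescribed ends

**Lemma C.2.** *Let $n$ be sufficiently large, $m\ge1$ and $\ell+m\le0.45n$. Prescribe the $\ell$ coefficients following the leading one, and a residue modulo $z^m$ with constant term $1$. Some primitive polynomial of degree $n$ over $\mathbb F_2$ meets these conditions.*

*Proof.* For monic $h\in\mathbb F_Q[z]$ with $h(0)\ne0$, let

$$
[h]=\big(z^{\deg h}h(1/z)\bmod z^{\ell+1},\ h\bmod z^m\big).
$$

These classes form a finite abelian group $\Gamma_Q$, and $|\Gamma_2|=2^{\ell+m-1}$. We use Weil's theorem for Hayes characters [21, 22] in the following form. If $\lambda$ is a nontrivial character of $\Gamma_Q$, and $h_\alpha$ is the characteristic polynomial of $\alpha\in\mathbb F_{Q^r}^\times$ over $\mathbb F_Q$, then

$$
\Big|\sum_\alpha\lambda([h_\alpha])\Big|\le(\ell+m)Q^{r/2}.
$$

Now put $q=2^n$, and let $h_\alpha$ be the characteristic polynomial of $\alpha\in\mathbb F_q^\times$ over $\mathbb F_2$. For characters $\psi$ of $\mathbb F_q^\times$ and $\lambda$ of $\Gamma_2$, not both trivial, we claim that

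$$
\Big|\sum_{\alpha}\psi(\alpha)\lambda([h_\alpha])\Big|\le(\ell+m)\sqrt q.\tag{C.2}
$$

If $\psi$ is trivial, apply the theorem with $(Q,r)=(2,n)$. Otherwise apply it with $(Q,r)=(q,1)$ to the character $[h]\mapsto\psi(h(0))\lambda([\operatorname{Nm}h])$, where $\operatorname{Nm}h$ is the product of the $n$ Frobenius conjugates of $h$. This character is nontrivial, since its first factor has odd order greater than $1$ and its second has order a power of $2$.

Let $\varphi$ and $\mu$ be the Euler and Möbius functions, and put $\theta=\varphi(q-1)/(q-1)$. The indicator that $\alpha$ generates $\mathbb F_q^\times$ is

$$
\theta\sum_{s\mid q-1}\frac{\mu(s)}{\varphi(s)}\sum_{\operatorname{ord}\psi=s}\psi(\alpha).
$$

By orthogonality on $\Gamma_2$ and (C.2), the number of generators in a prescribed class is at least

$$
\theta\Big(\frac{q-1}{|\Gamma_2|}-W(\ell+m)\sqrt q\Big),
$$

where $W$ counts the squarefree divisors of $q-1$. The divisor bound gives $W=q^{o(1)}$, and $|\Gamma_2|\le q^{0.45}$. The count is therefore positive for large $n$. ∎

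### C.3 Proof of Lemma C.1

Put $k=\lfloor\frac12\log_2N\rfloor$, $L=\lfloor N/10\rfloor$ and $Z=N-3L$. Let $U$ be the multiplicative group of residues modulo $z^k$ that are congruent to $1$ modulo $z^2$. Then $|U|=2^{k-2}\le\sqrt N$. Correcting coefficients in increasing order writes each element of $U$ as a product of at most $k$ factors $1+z^r$ with $2\le r<k$.

**Step 1: a table of short polynomials.** Place $|U|$ consecutive zones of length $\ell=\lfloor L/|U|\rfloor$ in $[L,2L)$, and label them by the elements of $U$. Each zone begins with $k$ slots of $k+3$ cells. Call the rest of the zone its *plateau*.

A slot starting at $s$ may hold one gate $(s,\,s+k+1-r,\,s+k+1)$ with $2\le r<k$. Such gates are spaced, and by (C.1) each multiplies $g_j$ by $1+z^r+z^{k+1}$. Choose them, zone by zone, so that on each plateau $g_j$ is congruent to the label modulo $z^k$. We have $g_j=1$ for $j\le L$. For $j\le 2L$ we have $\deg g_j\le D$, where $D=|U|k(k+1)=O(\sqrt N\log^2N)$.

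Every later gate will have its sources below $2L$ and its target at least $2L$. Such a gate leaves $g_0,\dots,g_{2L}$ unchanged and adds $z^{c-a}g_a+z^{c-b}g_b$ to $\chi$.

**Step 2: the polynomial $p$.** By Lemma C.2, there is a primitive $p$ of degree $N-1$ such that

$$
(z+1)p\equiv g_{2L}\pmod{z^{L+2}}
$$

and the $3L$ coefficients following the leading one all equal $1$. Let $\Delta=\chi+(z+1)p$, where $\chi$ refers to the gates placed so far. At present, $z^{L+2}\mid\Delta$ and $\deg\Delta<Z$. At all times $\Delta(1)=0$, because $A\mathbf e=\mathbf e$. We now add gates until $\Delta=0$. The steps below use at most $2N/(k-2)+k+D$ gates, so the total is always $O(N/k)$.

**Step 3: cancelling $k-2$ coefficients with two gates.** Take $e=L,\ L+(k-2),\ L+2(k-2),\dots$ for as long as $e+2<Z$. Assume inductively that $z^{e+2}\mid\Delta$.

The *candidates* are the gates $(b-k,b,b+e)$ whose two sources lie on one plateau. Their targets lie in $[2L,N-L)$, and each adds $z^e(1+z^k)g_b$ to $\Delta$. A candidate is *blocked* if one of its cells is within distance $1$ of a cell already used. Each used cell blocks at most $9$ candidates, so $O(N/k)$ are blocked in total.

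Call a label *good* if its plateau has at least $28$ unblocked candidates. Each plateau has $\ell-k(k+4)$ candidates, so a label that is not good accounts for at least $\ell/2$ blocked ones. Since $|U|\ell\ge L/2$, the fraction of such labels is $O(1/k)$. More than half of the labels are therefore good.

Let $\rho=z^{-e}\Delta\bmod z^k$. As $z^2\mid\rho$, addition of $\rho$ permutes $U$. By pigeonhole, there are good labels $u,u'$ with $u+u'=\rho$. Place an unblocked candidate with label $u$. This blocks at most $27$ more, so we can then place one with label $u'$. Now $z^{e+k}\mid\Delta$, which continues the induction.

**Step 4: the remainder.** All exponents in $\Delta$ now lie in $[Z,Z+k+D)$. Their number is even, since $\Delta(1)=0$. For each such exponent $s$, place an unblocked gate

$$
\big(b-(s-Z+2),\ b,\ b+Z-2\big),\qquad L/2\le b<L.
$$

One exists because only $O(N/k)$ values of $b$ are blocked. Its sources lie in $[0,L)$ and its target in $[2L,N-2]$, so it adds $z^s+z^{Z-2}$. The terms $z^{Z-2}$ cancel in pairs, leaving $\Delta=0$. ∎

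### C.4 Orbits of the ring

Suppose that $\chi=(z+1)p$ with $p$ primitive of degree at least $2$. Then $\mathbb F_2^N=\langle\mathbf e\rangle\oplus\ker p(A)$, and $A$ permutes the nonzero vectors of the second summand in a single cycle of odd length $2^{N-1}-1$. The map

$$
y\mapsto Ay+\mathbf e\tag{C.3}
$$

also toggles the first summand. It therefore exchanges $0$ and $\mathbf e$, and runs through all other states in one cycle of length $2^N-2$.

We will also need the dual action $\lambda\mapsto\lambda A$ on linear functionals. It fixes exactly one nonzero functional $\lambda^*$, and every other nonzero functional has period $2^{N-1}-1$. Since $\lambda^*$ vanishes on $\ker p(A)$, we have $\lambda^*\mathbf e=1$, so its weight is odd.

For the ring of Lemma C.1, the weight of $\lambda^*$ is at least $N/2$. Indeed, for $j\le N-2$ invariance says that $\lambda^*_j=\lambda^*_{j+1}$, with an extra term $\lambda^*_{c+1}$ if $j$ is a source with target $c$. Hence $\lambda^*$ is determined by $\lambda^*_{N-1}$, which must be $1$. It follows that $\lambda^*_j=1$ for all $j\ge N/5$.

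### C.5 Proof of Theorem 1(b)

For $v\in\{\pm1\}^3$, define a map on three spins by

$$
R_v(x)=\operatorname{sgn}\big(2x-(v\cdot x)v\big).
$$

Each output is a vote. If $x=\pm v$, the argument equals $-x$. Otherwise $|v\cdot x|=1$ and the output is $x$. So $R_v$ exchanges $v$ with $-v$ and fixes the other six states.

Take $v=(1,-1,1)$ and $v'=(1,-1,-1)$, and let $\sigma$ swap the first two spins. The map $R_{v'}R_v$ negates all three spins exactly when the first two differ. Therefore

$$
\sigma R_{v'}R_v\,(x_a,x_b,x_c)=(x_a,\ x_b,\ x_ax_bx_c).\tag{C.4}
$$

In spin notation, then, $E=E_2E_1$, where $E_1$ applies $R_v$ to every triple and $E_2$ applies $\sigma R_{v'}$. Define

$$
F=SE_2S^{-1},\qquad T=-SE_1F.
$$

The map $F$ acts on the shifted triples $(a+1,b+1,c+1)$. By spacing, these are disjoint from the original triples, so every coordinate of $T$ is a relay or a vote. Neuron $j+1$ reads cell $j$, or the triple containing it. No triple contains two cyclically adjacent cells, so no neuron reads itself. Thus $T$ is a majority network.

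Since $F$ is odd, $FTF^{-1}=-SE_2E_1=-SE$, which is (C.3) in spin notation. Also, $F$ fixes $\pm\mathbf 1$. Hence $T$ exchanges $\pm\mathbf1$ and has one cycle through all other states. Lemmas C.1 and B.1 complete the proof. ∎

For $N=7$, the single gate $(0,2,5)$ gives $\chi=z^7+z^5+z^3+1=(z+1)(z^6+z^5+z^2+z+1)$. The second factor is primitive, and the resulting $T$ is (2).

## Appendix D. Other interaction functions, fragments and noise

### D.1 Proof of Theorem 2

The upper bounds follow from Appendix A and from distinctness. For the lower bounds, Lemma C.2 gives a primitive $p=\sum_ip_iz^i$ of any large degree $n$ with $p_{n-1}=0$. Multiplication by $z$ modulo $p$ is the register

$$
y_0'=y_{n-1},\qquad y_i'=y_{i-1}+p_iy_{n-1}\quad(1\le i<n).
$$

It cycles through all $2^n-1$ nonzero states. In spins, its $i$-th output is $x_B=\prod_{j\in B}x_j$, where $1\le|B|\le2$ and $i\notin B$.

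For the Exponential DenseNet, take $n=N$ and $t=e^{-2}$. Summed over the whole cube, the field would be $2(1-t)^{|B|}(1+t)^{N-1-|B|}x_B$. Its magnitude exceeds $1$, while the omitted state contributes at most $1$.

For even $d$, take $n=N-1$ and append a neuron that is always $+1$. Its field is positive on every pattern. For any other neuron $i$, a pattern $x'$ enters the field with weight proportional to $(1+\sum_{j\ne i}x_jx'_j)^d$, where $j$ runs over the register. In the multilinear expansion of this expression, $x_Bx'_B$ has a positive integer coefficient $c$. The sum over the whole $n$-cube is therefore $2^nc\,x_B$. The omitted state contributes at most $N^d$, which is less than $2^n$ for large $N$. ∎

### D.2 Proof of Proposition 3

First start the trajectory from a uniformly random state of the whole cube. Let $y(t)$ be the bit vector of $F(x(t))$, which evolves by (C.3).

In terms of the spins $F(x)$, both $T_i(x)$ and $x_j$ are relays or votes. Each is odd and has Fourier coefficients of total absolute value at most $2$. Hence

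$$
T_i(x)x_j=w_{ij}+\sum_{\lambda}c_\lambda(-1)^{\lambda y},\qquad\sum_\lambda|c_\lambda|\le4,
$$

where $\lambda$ ranges over nonzero functionals of even weight.

For such $\lambda$ we have $\lambda y(t)=\lambda A^ty(0)$. By Section C.4, the functionals $\lambda A^t$ with $0\le t<K$ are distinct, so the corresponding characters are orthonormal. Thus $\hat J_{ij}-w_{ij}$ has $L^2$ norm at most $4/\sqrt K$, and

$$
\mathbb P\Big[\sum_j|\hat J_{ij}-w_{ij}|\ge\tfrac12\Big]\le\frac{64N^2}{K}.
$$

Take a union bound over $i$ and apply (B.1). Excluding the two starting states $\pm\mathbf1$ multiplies the bound by at most $65/64$. ∎

### D.3 Proof of Proposition 4

Since $T(\pm\mathbf 1)=\mp\mathbf 1$, the unnormalized Hebbian weight from a copy of $j$ to a different neuron that copies $i$ is $2^nw_{ij}+2$. Let $s_j$ be the sum of the $r$ noisy copies of $\xi_j^\mu$. By Hoeffding's inequality, $|s_j-\delta r\xi^\mu_j|\le\delta r/4$ for all $j$, with the stated probability. On this event, (B.1) and $\sum_j|w_{ij}|\le\frac32$ give

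$$
\xi_i^{\mu+1}\sum_jw_{ij}s_j\ge\frac{\delta r}8.
$$

The unnormalized field, multiplied by $\xi_i^{\mu+1}$, is then at least $2^n\delta r/8-2nr>0$. ∎

## Appendix E. Proof of Theorem 5

We build a ring of layers, each of which reads only the preceding one. Throughout, "bounded" means bounded in terms of $\kappa$.

### E.1 Masked instructions

A *logical bit* is the sum over $\mathbb F_2$ of a *block* of four wires: three *masks* and one *data wire*. A collection of blocks is *well masked* if its logical bits are deterministic and its masks are independent and uniform. The blocks are then independent, and each is uniform on a parity class.

Consider a layer with random input spins $x$ and output spins $x'$. We call it *Hebbian with weights $w$* if every input has mean zero and, for all $i$ and $j$,

$$
\mathbb E[x_i'x_j]=w_{ij},\qquad x_i'\sum_jw_{ij}x_j\ge\tfrac12\ \text{ almost surely}.\tag{E.1}
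$$

**Lemma E.1.** *Each instruction below can be carried out by a constant number of layers. On well-masked input, these layers are Hebbian with weights that do not depend on the logical bits, and the output is well masked.*

1. *Negate a logical bit.*
2. *Add the product of two logical bits to a third.*
3. *Set a logical bit to zero.*
4. *Add two masks $a,b$ to a mask $c$ whose block contains neither of them.*

*Instructions 1–3 preserve the masks, and instruction 4 preserves the logical bits.*

*Proof.* Wires not in use are passed on by relays. For instruction 1, negate the data wire; this layer is Hebbian by pairwise independence.

For instruction 4, add $a+b$ to $c$ and then to the data wire of its block. For instruction 2, split each of the two control blocks into two pairs. For each of the four choices of one pair from each, perform

$$
e\leftarrow e+(a+b)(c+d)\tag{E.2}
$$

on the data wire $e$ of the third block.

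Each of these steps is a product of maps $R_v$, swaps and negations on its own wires. For a parity gate, this is (C.4). For (E.2), use the coordinates $b+a$, $c+a$, $d+a$, $e+a$. Negations, and parity gates with source $a$, generate all invertible affine maps of these coordinates. Since $R_v$ is odd, it acts on any three of them as a transposition of $\mathbb F_2^3$. The affine group is 2-transitive, so conjugation yields every transposition of $\mathbb F_2^3$, including the Toffoli gate. Step (E.2) is a Toffoli gate conjugated by a linear map.

Before each step, the blocks other than the target block are unchanged. Conditionally on them, the target block is uniform on a parity class. So any set containing at most three wires from each block is independent and uniform. A step uses at most two wires from each block and acts on them by bijections. At every layer of the step, therefore, its wires together with any one other wire are independent and uniform, and any two other wires are independent. Each layer is thus Hebbian, with the relay and vote weights of Appendix B.

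Instruction 3 takes three layers. The first relays the mask spins $a,b,c$ and drops the data wire. The second computes the four votes

$$
h_s=\operatorname{sgn}(s_1a+s_2b+s_3c)=\tfrac12(s_1a+s_2b+s_3c-abc),\qquad s\in\{\pm1\}^3,\quad s_1s_2s_3=1.
$$

These two layers are Hebbian by the independence of any three wires of a block. We have $h=O(a,b,c,abc)^\top$ for an orthogonal matrix $O$. The third layer outputs $O^\top h=(a,b,c,abc)^\top$, whose logical bit is zero. As $\mathbb E[h]=0$ and $\mathbb E[hh^\top]=I$, it is Hebbian with weights $O^\top$. ∎

### E.2 The ring

Use $n/3$ blocks: $M$ for the state of $G$, and the rest as work bits that start at zero. By adding idle blocks, we may take $n=O_\kappa(M)$ while assuming that $n$ exceeds any required constant.

A *round* applies instructions to disjoint sets of blocks, padded to equal depth by relays. Blocks are independent and all spins have mean zero, so the layers of a round are Hebbian.

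Boundedly many rounds replace the logical state $y$ by $G(y)$. Evaluate each output as a polynomial over $\mathbb F_2$ in its own work bits, using a work bit set to $1$ for linear terms and for copying. Then clear the old state, copy in the outputs, and clear the work bits. Each of these local computations involves boundedly many blocks, and each block takes part in boundedly many of them. Greedy colouring therefore gives a bounded schedule.

Boundedly many further rounds replace the mask vector $u\in\mathbb F_2^n$ by $Au$, where $A=SE$ comes from Lemma C.1 with $n$ cells. This follows from three observations.

- $E$ consists of disjoint parity gates, and the cyclic shift $S$ is a product of two sets of disjoint swaps.
- A swap of $a$ and $b$ is the sequence $a\leftarrow a+b+r$, $b\leftarrow b+a+r$, $a\leftarrow a+b+r$, for any third mask $r$.
- A gate $c\leftarrow c+a+b$ not allowed by instruction 4 is obtained by performing the pair $c\leftarrow c+h+h'$, $h\leftarrow h+a+b$ twice. Here $h,h'$ are masks of a block containing none of $a,b,c$.

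Take the auxiliary masks from the first suitable block after that of the target, in cyclic order. Each block is then used boundedly often, and greedy colouring applies again.

Let $\tau\ge2$ be the total number of layers, which is bounded. Identify the output of the last layer with the input of the first. The resulting deterministic network has $N\le4\tau n/3$ neurons. Extend the weights $w_{ij}$ by zero whenever $j$ is not in the layer preceding $i$. In particular, $w_{ii}=0$.

### E.3 The Hebbian matrix of one orbit

Under synchronous updates, the ring carries $\tau$ separate streams, one in each layer. For $0\le k<\tau$, prepare stream $k$ with logical state $y^0$ and independent uniform masks $u^k$, and advance it by $k$ layers. After $s$ revolutions, it has logical state $y^s$ and masks $A^su^k$. The trajectory $x(t)$ is therefore periodic. All choices of masks share the period $\tau P_G(2^{n-1}-1)$, where $P_G$ is the period of $y^t$.

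Let our sequence be $\xi^{1+t}=x(t)$, taken over one minimal period. Its patterns are distinct because the network is deterministic, and stream $0$ provides the required readout. Up to a positive factor, its Hebbian weights are the time averages $\bar J_{ij}$ of

$$
\phi_t=x_i(t+1)x_j(t).
$$

By (E.1) and the independence of the streams, $\mathbb E\phi_t=w_{ij}$ for every $t$.

To bound the variance, fix $i,j$ and trace their inputs back to the start of a revolution. This gives a bounded set $I$ of mask positions such that $\phi_t$ depends only on the entries in $I$ of the vectors $A^{\lfloor(t+k)/\tau\rfloor}u^k$, $0\le k<\tau$. Let $V$ be the space of functionals supported on $I$.

For large $n$ we have $|I|<n/2$, so $\lambda^*\notin V$. By Section C.4, every nonzero member of $V$ has period $2^{n-1}-1$. Hence $VA^s\cap V\ne\{0\}$ for at most $|V|^2$ residues $s$ modulo $2^{n-1}-1$.

Two spaces of functionals with trivial intersection take independent values on a uniform vector. So $\phi_t$ and $\phi_{t'}$ are independent unless, for some stream, the two revolution numbers differ by one of those residues. Averaging over the common period gives

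$$
\operatorname{var}\bar J_{ij}\le\frac{\tau|V|^2}{2^{n-1}-1}=O_\kappa(2^{-n}).
$$

By Chebyshev's inequality and a union bound, the probability that some $|\bar J_{ij}-w_{ij}|$ is at least $1/(2N)$ is $O_\kappa(N^42^{-n})$. This is less than $1$ for large $n$. Fix masks for which it does not happen. Then (E.1) gives, for every $i$ and $t$,

$$
x_i(t+1)\sum_{j\ne i}\bar J_{ij}x_j(t)>\tfrac12-\tfrac12=0.
$$

Hence SeqNet recalls the sequence. ∎
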